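# A Short Proof of Asymptotic Stationarity for MM Algorithms on Convex Feasible Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacobson and Fessler proved that the limit points of a Majorize-Minimize (MM) algorithm are stationary, for a continuously differentiable cost on a convex set. Their tangent majorants may be non-convex, locally defined and iteration-dependent. Apart from basic regularity conditions, they assume either continuity of the majorant generators (finitely many, when updates are simultaneous) or a uniform upper bound on curvature. When blocks of variables alternate, they also assume regular updates and vanishing steps.

We prove this theorem, under the same hypotheses, by one direct argument that covers all of its cases. The next iterate is compared with a fixed test point, and a limit is taken in the resulting inequality. Continuity and bounded curvature serve only as two ways of seeing that a Taylor remainder is negligible. The proof uses nothing beyond the mean value theorem and the definition of the derivative. We also give short proofs of the accompanying results on convergence of bounded sequences to isolated stationary points, and on capture by connected tangent majorants.

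## 1 Introduction

We consider MM algorithms for the problem

$$\text{min. }\Phi(\theta)\quad\text{s.t.}\quad\theta\in\Theta, \tag{1.1}$$

where $\Theta\subset\mathbb R^p$ is convex and $\Phi$ is continuously differentiable. An MM step replaces $\Phi$ by a *tangent majorant*, an upper bound that touches $\Phi$ at the current iterate, and moves to a minimizer of that bound. The cost cannot increase. The basic question is whether the limit points of the iterates are stationary.

Early answers, such as those of Wu [13] and Nettleton [10] for the EM algorithm, concern a single rule for generating majorants. Fessler and Hero [2] let the rule, and the block of variables being updated, change with the iteration. Jacobson and Fessler [4] then treated general convex feasible sets and majorants with restricted domains. (A journal version is [5]. Our numbering and comparisons refer to [4].) Their main result, Theorems 4.1 and 4.4 of [4], has four cases. Updates are either simultaneous or block alternating, and the majorants satisfy either a continuity condition or a curvature bound.

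The proof in [4] is by contradiction. It builds a sequence of normalized search directions and a sequence of scalar functions along them. Under the curvature bound, it finishes with an integral estimate. Under continuity, it constructs a limiting scalar function and shows that the derivatives converge as well. The construction is then set up a second time for block alternation.

Shorter arguments are known in narrower settings. The closest is that of Razaviyayn, Hong and Luo [12, Theorem 1], who fix a test point and pass to the limit in the descent inequality. They allow non-smooth costs, but need one jointly continuous majorant generator, defined on the whole feasible set. Mairal [8, Proposition 2.1] and Lange et al. [7, Proposition 2.8] treat iteration-dependent majorants under uniform Lipschitz conditions on gradients, which the one-sided local bound of [4] does not supply. Drusvyatskiy, Ioffe and Lewis [1, Corollary 3.3] require a uniform first-order error bound, which can fail under the continuity hypothesis of [4] (see Note A.2). Hien, Phan and Gillis [3, Lemma 2 and Theorem 6] combine differentiable errors and power-bounded errors in one assumption, but use fixed generators that are continuous in the expansion point in both cases. We know of no proof, other than that of Jacobson and Fessler, that covers all four cases.

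Our proof takes the fixed test point from [12] and the shifting of indices for block alternation from [4]. What we add is to split each tangent majorant into its linear part and its Taylor remainder *before* taking the limit. This has three effects. Firstly, the linear part belongs to $\Phi$ and converges by itself, so no limiting majorant has to exist. Secondly, the continuity and curvature hypotheses yield the same estimate on the remainder, and one argument finishes both. Thirdly, the contradiction, the moving directions, the scalar functions and the auxiliary lemmas all disappear. We do not shorten the argument of [12] in its own setting. The gain is that an argument of that kind proves the whole theorem.

Sections 2 and 3 state the framework and hypotheses. Section 4 proves the main theorem and deduces convergence to isolated stationary points. Section 5 treats the capture property. Two examples are deferred to the appendix.

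## 2 Description of the MM Algorithms

We use the framework and terminology of [4]. Write $\Theta=\Theta_1\times\dots\times\Theta_M$ with each $\Theta_m$ convex; $M=1$ is allowed. For $S\subset\{1,\dots,M\}$, let $\theta_S\in\Theta_S$ collect the blocks of $\theta$ indexed by $S$, and let $\tilde S$ be the complement of $S$.

A *majorant generator* $\phi$ with index set $S$ assigns to each *expansion point* $\theta\in\Theta$ a convex set $D(\theta)$, with $\theta_S\in D(\theta)\subset\Theta_S$, and a *tangent majorant* $\phi(\cdot;\theta):D(\theta)\to\mathbb R$ such that

$$\Phi(\xi,\theta_{\tilde S})-\Phi(\theta)\le\phi(\xi;\theta)-\phi(\theta_S;\theta)\qquad\forall\xi\in D(\theta). \tag{2.1}$$

The domain of the generator is $\mathcal D=\{(\xi,\theta):\theta\in\Theta,\ \xi\in D(\theta)\}$.

Given $\theta^0\in\Theta$ and generators $\phi^i$ with index sets $S^i$ and domains $\mathcal D^i$, an *MM sequence* is one that satisfies

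$$\theta^{i+1}_{S^i}\in\operatorname*{argmin}_{\xi\in D^i(\theta^i)}\phi^i(\xi;\theta^i), \tag{2.2}$$

$$\theta^{i+1}_{\tilde S^i}=\theta^i_{\tilde S^i}. \tag{2.3}$$

The updates are *simultaneous* if $S^i=\{1,\dots,M\}$ for all $i$. Together, (2.1)–(2.3) give

$$\Phi(\theta^{i+1})-\Phi(\theta^i)\le\phi^i(\xi;\theta^i)-\phi^i(\theta^i_{S^i};\theta^i)\qquad\forall\xi\in D^i(\theta^i). \tag{2.4}$$

The choice $\xi=\theta^i_{S^i}$ shows that $\{\Phi(\theta^i)\}$ is non-increasing.

## 3 Preliminaries and Assumptions

### 3.1 Background

The functions $\Phi$ and $\phi^i(\cdot;\theta)$ are continuously differentiable on open supersets of $\Theta$ and $D^i(\theta)$, respectively. We write $\nabla\phi^i$ for the gradient in the first argument, $\nabla_S\Phi$ for the gradient with respect to $\theta_S$, and

$$\mathcal B_S(r,\xi)=\{\xi'\in\Theta_S:\|\xi'-\xi\|\le r\}.$$

A point $\theta^*\in\Theta$ is *stationary* if

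$$\langle\nabla\Phi(\theta^*),\theta-\theta^*\rangle\ge0\qquad\forall\theta\in\Theta. \tag{3.1}$$

### 3.2 Assumptions on the Algorithms

The conditions keep the labels they have in [4]. The regularity conditions are as follows.

**(R1)** All $\theta^i$ lie in a closed set contained in $\Theta$.

**(R2)** For every $i$ and $\xi\in\Theta_{S^i}$, the function
$$\eta^i(\theta;\xi)=\langle\nabla\phi^i(\theta_{S^i};\theta),\,\xi-\theta_{S^i}\rangle$$
is continuous in $\theta\in\Theta$, and $\eta^i(\theta^i;\xi)=\langle\nabla_{S^i}\Phi(\theta^i),\,\xi-\theta^i_{S^i}\rangle$.

**(R3)** For some $r>0$, we have $\mathcal B_{S^i}(r,\theta^i_{S^i})\subset D^i(\theta^i)$ for all $i$.

The remaining conditions are used in various combinations.

**(C1)** Each $\phi^i(\cdot;\theta^i)$ is *connected*: any two points of $D^i(\theta^i)$ are joined by a path in $D^i(\theta^i)$ on which the function never exceeds the larger of its two end values.

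**(C2)** Only finitely many distinct generators occur among the $\phi^i$.

**(C3)** Each $\phi^i$ is continuous on $\mathcal D^i$. For each closed $Z\subset\Theta$ there is an $r^i_Z>0$ such that $\{(\xi,\theta):\theta\in Z,\ \xi\in\mathcal B_{S^i}(r_Z^i,\theta_{S^i})\}$ is contained in a closed subset of $\mathcal D^i$. (This corrects a misprint in [4]; see Note A.1.)

**(C4)** There is an integer $J$ with the following property. Each $m$ has an index set $S^{(m)}\ni m$ and a generator $\phi^{(m)}$ such that every interval $[n,n+J]$, $n\ge0$, contains an $i$ with $S^i=S^{(m)}$ and $\phi^i=\phi^{(m)}$.

**(C5)** $\|\theta^{i+1}-\theta^i\|\to0$.

**(C6)** With $r$ as in (R3), there is a $\gamma^+\ge0$ such that, for all $i$ and $\xi\in\mathcal B_{S^i}(r,\theta^i_{S^i})$,
$$\langle\nabla\phi^i(\xi;\theta^i)-\nabla\phi^i(\theta^i_{S^i};\theta^i),\,\xi-\theta^i_{S^i}\rangle\le\gamma^+\|\xi-\theta^i_{S^i}\|^2.$$

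### 3.3 The Taylor Remainder

For $(\xi,\theta)\in\mathcal D^i$, let

$$e^i(\xi;\theta)=\phi^i(\xi;\theta)-\phi^i(\theta_{S^i};\theta)-\eta^i(\theta;\xi). \tag{3.2}$$

This is the remainder in the first-order Taylor expansion of $\phi^i(\cdot;\theta)$ about $\theta_{S^i}$. For convex majorants it is a Bregman divergence, as in the interpretation of EM as mirror descent [6]. By (R2), inequality (2.4) can be written

$$\Phi(\theta^{i+1})-\Phi(\theta^i)\le\langle\nabla_{S^i}\Phi(\theta^i),\,\xi-\theta^i_{S^i}\rangle+e^i(\xi;\theta^i)\qquad\forall\xi\in D^i(\theta^i). \tag{3.3}$$

## 4 Stationarity of Limit Points and Convergence to Isolated Stationary Points

Parts (a) and (b) of the following theorem are Theorems 4.1 and 4.4 of [4].

**Theorem 4.1 (Asymptotic stationarity)** *Let $\{\theta^i\}$ be an MM sequence satisfying (R1), (R2) and (R3). Suppose that either*

*(a) the updates are simultaneous, and (C6) or the pair {(C2), (C3)} holds; or*

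*(b) (C4) and (C5) hold, and (C6) or (C3) holds.*

*Then every limit point of $\{\theta^i\}$ is stationary.*

*Proof.* Let $\theta^*$ be a limit point. It is feasible by (R1), so the monotone sequence $\Phi(\theta^i)$ converges to $\Phi(\theta^*)$.

Fix a block $m$. Choose a subsequence converging to $\theta^*$ along which $S^i$ is a fixed set $S\ni m$ and, unless (C6) holds, $\phi^i$ is a fixed generator $\phi$. In case (a), start from any subsequence converging to $\theta^*$ and, if (C6) fails, thin it using (C2). In case (b), advance each of its indices by at most $J$ using (C4); by (C5), this does not change the limit. Limits in $i$ are now taken along the chosen subsequence.

Fix $\xi\in\Theta_S$ with $\|\xi-\theta^*_S\|<r$. By (R3), inequality (3.3) applies to $\xi$ for all large $i$. Its left side tends to zero, so

$$0\le\langle\nabla_S\Phi(\theta^*),\,\xi-\theta^*_S\rangle+e^*(\xi),\qquad\text{where }e^*(\xi)=\limsup_i e^i(\xi;\theta^i). \tag{4.1}$$

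Moreover, $e^*(\xi)\le o(\|\xi-\theta^*_S\|)$ as $\xi\to\theta^*_S$:

- If (C6) holds, the mean value theorem gives a point $\psi=\theta^i_S+s(\xi-\theta^i_S)$, $0<s<1$, with
$$e^i(\xi;\theta^i)=s^{-1}\langle\nabla\phi^i(\psi;\theta^i)-\nabla\phi^i(\theta^i_S;\theta^i),\,\psi-\theta^i_S\rangle\le\gamma^+\|\xi-\theta^i_S\|^2.$$
Hence $e^*(\xi)\le\gamma^+\|\xi-\theta^*_S\|^2$.

- Otherwise, (C3) with $Z=\{\theta^*\}$ puts every feasible $\xi$ near $\theta^*_S$ in the domain of $\phi(\cdot;\theta^*)$. The three terms of (3.2) then converge, by (C3) and (R2). Hence $e^*$ is the Taylor remainder at $\theta^*_S$ of the differentiable function $\phi(\cdot;\theta^*)$.

Given $\theta\in\Theta$, let $\xi$ be obtained from $\theta^*_S$ by adding $t(\theta_m-\theta^*_m)$ to block $m$. Dividing (4.1) by $t$ and letting $t\searrow0$ gives $\langle\nabla_m\Phi(\theta^*),\theta_m-\theta^*_m\rangle\ge0$. Summing over $m$ gives (3.1). □

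The proof also shows that two of the requirements can be relaxed.

**Corollary 4.2 (Varying generators and inexact steps)** *Theorem 4.1 remains true after either or both of the following changes.*

*(a) When (C6) holds, (C4) is replaced by the requirement that, for some $J$, every block $m$ belongs to $S^i$ for some $i$ in each interval $[n,n+J]$.*

*(b) The exact minimization (2.2) is replaced by the requirements $\theta^{i+1}_{S^i}\in D^i(\theta^i)$, $\Phi(\theta^{i+1})\le\Phi(\theta^i)$, and*
$$\phi^i(\theta^{i+1}_{S^i};\theta^i)\le\phi^i(\xi;\theta^i)+\varepsilon_i\qquad\forall\xi\in\mathcal B_{S^i}(r,\theta^i_{S^i}),$$
*where $\varepsilon_i\to0$.*

*Proof.* For (a), advance the indices until $m\in S^i$, then thin the subsequence so that $S^i$ is constant. For (b), inequality (3.3) holds on $\mathcal B_{S^i}(r,\theta^i_{S^i})$ with $\varepsilon_i$ added to its right side, and (4.1) is unchanged. □

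We turn to convergence of the whole sequence. In [4] this is deduced from Ostrowski's theorem on the connectedness of the set of limit points [11]. A direct argument suffices. It is the one behind Lemma 4.10 of Moré and Sorensen [9].

**Theorem 4.3 (Convergence to isolated stationary points)** *Under the hypotheses of Theorem 4.1, suppose that all but finitely many $\theta^i$ lie in a bounded set $G$. Let $\mathcal C$ be the set of stationary points in $\operatorname{cl}(G)$. If either*

*(a) $\mathcal C$ has at most one point, or*

*(b) (C5) holds and $\mathcal C$ is discrete,*

*then $\{\theta^i\}$ converges to a point of $\mathcal C$.*

*Proof.* The sequence is bounded, so it has a limit point $\theta^*$. By Theorem 4.1, all its limit points lie in $\mathcal C$. In case (a) there is only one, and convergence follows.

In case (b), for every small $\rho>0$, the compact shell $\rho\le\|\theta-\theta^*\|\le2\rho$ contains no limit point. From some iteration on, the iterates therefore avoid the shell, and the steps are shorter than $\rho$. After that, the sequence enters the open ball of radius $\rho$ about $\theta^*$ and cannot leave it. □

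Taking $G$ to be a compact subset of $\Theta$ containing the iterates gives Theorem 4.5 of [4]. In particular, if the only stationary point is the solution of (1.1), then that solution is the limit.

## 5 Capture by Connected Tangent Majorants

Following [4], we call $\theta\in G\subset\Theta$ *well-contained* in $G$ if $\Phi(\theta)<\Phi(\tilde\theta)$ for every feasible $\tilde\theta\in\operatorname{cl}(G)\cap\operatorname{cl}(\Theta\setminus G)$. The next result is Theorem 5.4 of [4]. We keep its idea, but replace the construction of a last exit point by connectedness.

**Theorem 5.1 (Capture property)** *Let $\{\theta^i\}$ be an MM sequence that satisfies (C1) for $i\ge n$. If $\theta^n$ is well-contained in $G$, then so is every later iterate.*

*Proof.* Suppose that $\theta^i$ is well-contained in $G$, with $i\ge n$. By (C1), (2.2) and (2.1), there is a path in $\Theta$ from $\theta^i$ to $\theta^{i+1}$, moving only the blocks in $S^i$, on which $\Phi\le\Phi(\theta^i)$. The closed sets $\operatorname{cl}(G)$ and $\operatorname{cl}(\Theta\setminus G)$ therefore cover the path and have no common point on it. The path is connected and starts in the first set, so it misses the second. Thus $\theta^{i+1}\in G$, and it is well-contained because $\Phi(\theta^{i+1})\le\Phi(\theta^i)$. □

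When $G$ is bounded, Theorems 5.1 and 4.3 together give the local convergence result, Theorem 5.6 of [4].

## 6 Conclusion

The four cases of the Jacobson–Fessler stationarity theorem follow from one limit in inequality (3.3). The conditions on the update schedule serve only to select a subsequence. The continuity and curvature conditions serve only to bound the limiting Taylor remainder. Under the curvature bound, the argument also allows a new majorant generator at every iteration of a block alternating algorithm. In all four cases, it allows descent steps whose minimization error tends to zero. Convergence to non-isolated stationary points, studied in Section 7 of [4], is a separate question that we have not addressed.

## A Notes and Examples

**Note A.1 (The center of the ball in (C3))** In the statement of (C3) in [4], the ball appears with center $\theta^i_{S^i}$ in place of $\theta_{S^i}$. The proof there evaluates $\phi(\cdot;\theta^*)$ near $\theta^*$, so it uses the condition as we have stated it. Nothing is lost by the correction, because the theorem is false under the literal reading.

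To see this, take $\Theta=[0,2]$ and $\Phi(\theta)=-\theta$. For $\theta\ne1$, let $D(\theta)=\Theta$ and

$$\phi(\xi;\theta)=-\xi+\sqrt{4(\xi-\theta)_+^2+3(1-\theta)^2}-\sqrt3\,|1-\theta|,$$

where $x_+=\max\{x,0\}$. Let $D(1)=[0,1]$ and $\phi(\xi;1)=-\xi$, which agrees with the same formula on $D(1)$. This generator is continuous on $\mathcal D$, satisfies (2.1), and has $\eta(\theta;\xi)=-(\xi-\theta)$ for all $\theta$.

For $\theta<1$, the minimizer of $\phi(\cdot;\theta)$ is $\theta+(1-\theta)/2$. Starting from $\theta^0=0$, we get $\theta^i=1-2^{-i}$. Conditions (R1)–(R3) and (C2) hold. The literal form of (C3) also holds, with $r^i_Z=2^{-i}$, because $[0,1]\times\Theta$ is a closed subset of $\mathcal D$. Yet the limit $1$ is not stationary.

**Note A.2 (The order of the limits)** The proof of Theorem 4.1 first lets $i\to\infty$ and then lets $\xi\to\theta^*_S$. This order matters, because the hypotheses do not make the remainders $o(\|\xi-\theta^i_S\|)$ uniformly in $i$.

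Take $\Theta=D(\theta)=[0,1]$, $\Phi(\theta)=\theta$, $\phi(\xi;0)=\xi$, and

$$\phi(\xi;\theta)=\xi+\frac{4\theta(\xi-\theta)^2}{(\xi-\theta)^2+\theta^2}\qquad(\theta>0).$$

The fraction is the remainder $e(\xi;\theta)$, and it also equals $\phi(\xi;\theta)-\Phi(\xi)$. It lies between $0$ and $4\theta$, so $\phi$ is continuous. Conditions (R1)–(R3), (C2) and (C3) hold.

With $\xi=(1+u)\theta$, we have $\phi(\xi;\theta)=\theta\,[1+u+4u^2/(1+u^2)]$. The bracket attains its minimum over $u\ge-1$ at some $u^*\in(-1,0)$. Hence $\theta^i=(1+u^*)^i$ is an MM sequence of positive numbers tending to $0$.

Along this sequence, $e(0;\theta^i)=2|0-\theta^i|$. There is thus no bound $e(\xi;\theta^i)\le\omega(|\xi-\theta^i|)$ with $\omega(t)=o(t)$, as required in [1]. For each fixed $\xi$, however, $e(\xi;\theta^i)\to0$, which is enough for (4.1).
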